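# Signed Mixtures of Offline Experts Match Clairvoyant Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a non-stationary time series of $G$ intervals, each of which leaves behind an offline expert, and a learner that can store only $K$ experts. We ask whether it can decide what to forget as well as a clairvoyant who knows the whole series, stores $h$ experts, and starts every interval from their best convex mixture. The cost of an interval is the distance from its expert to the best available mixture. With convex weights the answer is no: every forgetting rule needs $K=\Omega(G^{(h-1)/(h+1)}/h^{3/2})$ to come within a constant factor. With signed weights the answer is yes: a deterministic rule comes within a factor $1+\varepsilon$ using $K=O(h\log^2G/\varepsilon^2)$, on every sequence in every Hilbert space. We derive regret and generalization error bounds, and show that $K=O(h)$ does not suffice even with signed weights.

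## 1 Introduction

A learner that reuses old experts must eventually discard some of them. Can it choose which ones almost as well as if it knew the future? We prove that it can, provided that it may give negative weights to the experts it keeps.

The question arises from the Mixture of Online and Offline Experts (MOOE) of Zhao, Cao, and Wan (2025). MOOE trains an offline expert on each completed interval, keeps a bounded pool of them, and predicts with a convex mixture of the pool and an online expert. Its guarantees hold for every eviction rule, so they cannot tell a useful pool from a useless one.

Mixing makes eviction different from ordinary caching. A new concept can be far from every stored expert and still be a mixture of them. An expert can therefore be needed constantly although its own concept never returns, and the learner is not told which experts a new concept was mixed from.

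We compare the learner with the best pool of $h$ experts chosen in hindsight, and obtain three results.

- **Signed weights suffice.** We propose Signed MOOE, whose cost is at most $\big(1+O(\sqrt{h/K}\log G)\big)^2$ times the clairvoyant's, simultaneously for all $h=O(K/\log G)$ (Theorem 1). Its eviction rule has no parameter other than $K$.
- **Convex weights do not.** Although the clairvoyant uses convex weights, a learner that does so needs polynomially many experts, already for $h=2$ (Theorem 3). For $h=\lceil\log G\rceil$, it needs $\Omega(G/\log^{3/2}G)$ experts, against $O(\log^3G)$ with signed weights.
- **Some overhead is necessary.** For $\log G\le h\le\sqrt G$, a constant ratio requires $K=\Omega(h\sqrt{\log G})$ even with signed weights (Theorem 4).

## 2 Related Work

### 2.1 Reusing Experts in Dynamic Environments

Dynamic regret measures non-stationarity by path length (Zinkevich 2003; Zhang, Lu, and Zhou 2018), which charges again for every return to an old concept. Long-term memory bounds exploit switches within a small fixed set (Bousquet and Warmuth 2002; Herbster, Pasteris, and Tse 2020). Assos, Brahmbhatt, and Hazan (2026) prove conditional hardness for exp-concave losses in that setting. These works allow hidden comparators, whereas we observe each offline expert when its interval ends.

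Lifelong learning uses the span of earlier solutions when all tasks lie near one low-dimensional subspace (Balcan, Blum, and Vempala 2015; Cao, Liu, and Vempala 2022). We also use the span, but our experts may drift through arbitrarily many dimensions.

### 2.2 Competitive Analysis of Stored Solutions

The closest work is that of Srinivas and Blum (2025). Their benchmark moves $h$ warm starts, and pays for the movement and for the distance from each solution to the nearest one. They obtain ratios $O(h^4\log^2h)$ for running time and $O(h^2)$ for total search radius. Both costs include a parallel search that we do not charge for. If only the nearest distance is charged, their reduction to $k$-server and the recent bound of OpenAI (2026) give $O(\log^2h)$. Our benchmark is at most twice theirs and can be far smaller, since it mixes for free. Similarity caching (Garetto, Leonardi, and Neglia 2020) and dynamic servers (Charikar, Halperin, and Motwani 1998) also serve each request from a single stored point. To our knowledge, no competitive guarantee was known against a changing pool that mixes.

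Comparing a larger online memory with a smaller offline one is due to Sleator and Tarjan (1985). The clock and deadlines in our rule come from GreedyDual (Young 1994; Cao and Irani 1997). What is new in the rule is how a deadline is computed from the spans of the other experts.

## 3 Problem Statement

The series has $G$ intervals of $B$ samples each. In round $t$ of an interval, the learner sees $x_t$ in a real Hilbert space $\mathcal H$, predicts $\hat y_t$, sees $y_t$, and suffers $l(\hat y_t,y_t)$.

**Assumption 1.** Every input satisfies $\|x_t\|\le D$, and $l(\cdot,y)$ is convex and $1$-Lipschitz.

**Assumption 2.** At the end of interval $g$, an offline expert $p_g\in\mathcal H$ is produced. It satisfies $\|p_g\|\le R$, and $|\langle p_g,x_t\rangle|\le1$ on the inputs of that interval.

We define
$$\mathrm{Regret}_g=\sum_{t=1}^B\big(l(\hat y_t,y_t)-l(\langle p_g,x_t\rangle,y_t)\big).$$
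When $p_g$ is the empirical minimizer, this is the regret studied for MOOE. The two assumptions are used only for regret and generalization. Our results on distances hold for arbitrary vectors $p_g$.

A *schedule of capacity $K$* is a sequence of index sets with
$$P_0=\emptyset,\qquad P_g\subseteq P_{g-1}\cup\{g\},\qquad |P_g|\le K.$$
An *online rule* chooses $P_g$ without seeing later intervals. We write $\operatorname{span}P$ for the span of $\{p_i:i\in P\}$, and $\operatorname{conv}P$ for the convex hull of these experts and the cold start $0$.

Tuned online gradient descent started at $w$ has regret at most $D\sqrt B\,\|p_g-w\|$ (Zinkevich 2003). The distance to the pool thus measures what remains to be learned, and we call it the *transfer cost*. Our benchmark is
$$V_h=\min_{(A_g)\text{ of capacity }h}\ \sum_{g=1}^G\operatorname{dist}(p_g,\operatorname{conv}A_{g-1}).$$

The quantity $V_1$ is at most the path length of $0,p_1,\dots,p_G$. Keeping the last expert served by each of $h$ moving warm starts gives the factor-two comparison of Section 2.2. If $h$ experts are followed by arbitrary convex mixtures of them, then $V_h\le hR$, while the path length can be of order $GR$.

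The queue suggested for MOOE is not competitive, even with signed weights. On repetitions of one unit vector followed by $K$ zero vectors, it pays $1$ per repetition, while $V_1=1$.

## 4 Signed Mixture of Online and Offline Experts

Signed MOOE carries $K$ offline experts from one interval to the next. Within an interval, it runs a few online experts that learn quickly inside the span of the pool.

### 4.1 Meta Expert

There are $n=1+\lceil\log_2(1+RD)\rceil$ online experts. The meta expert averages their predictions with exponential weights, using a uniform prior and step size $\sqrt{2\ln n/B}$.

### 4.2 Offline Expert

The rule keeps a clock $\tau_g$, measured in units of distance, and gives each offline expert a deadline $d_i$. Let
$$U_g(\theta)=\operatorname{span}\{p_i:\ i<g,\ d_i>\theta\}.$$

**Algorithm 1 (eviction rule).** Set $\tau_1=0$. At the end of interval $g$:

1. Compute $r_g=\max\{x\ge0:\ \operatorname{dist}(p_g,U_g(\tau_g+x))\ge x\}$.
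2. Store $p_g$ with deadline $d_g=\tau_g+2r_g$.
3. If $K+1$ experts are stored, evict one with the earliest deadline and set $\tau_{g+1}$ to that deadline. Otherwise set $\tau_{g+1}=\tau_g$.

In words, an expert earns a lifetime of at least $2x$ if it is $x$-far from the span of the experts that will still be present $x$ clock units later.

By induction, the clock never decreases, stored deadlines are at least the clock, and evicted deadlines are at most the clock. Hence step 1 uses only stored experts. The distance in step 1 is a bounded nondecreasing function of $x$, so the maximum exists. One Gram–Schmidt pass in decreasing order of deadline computes it.

### 4.3 Online Expert

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}P_{g-1}$, and let $\eta=\sqrt{K/B}$. For each $\alpha\in\{2^j/D:0\le j<n\}$, an online expert starts from
$$w'_1=0,\qquad M_0^{-1}=R^2\Pi+\frac{\alpha}{D\sqrt B}\,I.$$
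In round $t$, it projects $w'_t$ onto $\{w:|\langle w,x_t\rangle|\le1\}$ in the norm of $M_{t-1}$, calls the result $w_t$, and predicts $\langle w_t,x_t\rangle$. With the subgradient $\nabla_t=l'(\langle w_t,x_t\rangle,y_t)\,x_t$, it updates
$$M_t=M_{t-1}+\eta\nabla_t\nabla_t^\top,\qquad w'_{t+1}=w_t-M_t^{-1}\nabla_t.$$
This is Online Newton Step (Hazan, Agarwal, and Kale 2007) with the projection of Luo et al. (2016), initialized from the pool.

## 5 Theoretical Guarantees

We first bound the transfer cost, then derive regret and generalization error bounds, and finally give lower bounds. All proofs are in the appendix.

### 5.1 Transfer Cost Bound

Fix $h$. For Algorithm 1, write
$$c_g=\operatorname{dist}(p_g,\operatorname{span}P_{g-1}),\quad C=\sum_gc_g,\quad V=V_h,\quad \tau=\tau_G,\quad \Lambda=1+2\ln G.$$
An optimal clairvoyant schedule $(A_g)$ gives a decomposition
$$p_g=\sum_{i\in A_{g-1}}\lambda_{gi}p_i+z_g,\qquad \lambda_{gi}\ge0,\quad\sum_i\lambda_{gi}\le1,\quad\sum_g\|z_g\|=V.\tag{1}$$

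The first lemma bounds the price of forgetting in terms of the clock.

**Lemma 1.** For every $\delta>0$,
$$(1-2\delta)\,C\le(1+1/G)\,V+2h\Lambda\tau/\delta.$$

To bound the clock, we must show that few experts earn long lifetimes. Such experts span a large volume. The next lemma shows that mixing creates no more volume than choosing a single parent for each expert.

**Lemma 2.** For every $S\subseteq[G]$, there are parents $\pi(g)\in A_{g-1}\cup\{0\}$ such that the points $q_0=0$, $q_g=q_{\pi(g)}+z_g$ satisfy
$$\operatorname{Vol}(q_g:g\in S)\ge\operatorname{Vol}(p_g:g\in S).$$
Here $\operatorname{Vol}$ is the square root of the Gram determinant.

**Lemma 3.** $\sum_gr_g\le\Lambda(h\tau+12V)$. Consequently, $\tau\le48\Lambda V/K$ whenever $K\ge4h\Lambda$.

Together these give the main result.

**Theorem 1.** For every sequence $p_1,\dots,p_G\in\mathcal H$ and every $h\ge1$ with $4h\Lambda\le K$, Algorithm 1 satisfies
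$$\sum_{g=1}^G\operatorname{dist}(p_g,\operatorname{span}P_{g-1})\le\Big(1+28\Lambda\sqrt{h/K}\Big)^2V_h.$$

The bound has no additive term and does not depend on the dimension, the norms or any condition number. Since the rule is deterministic, the bound also holds when $p_g$ depends on the current pool, as the regularized offline experts of MOOE do.

### 5.2 Regret Bound

**Theorem 2.** Under Assumptions 1 and 2, Signed MOOE satisfies
$$\mathrm{Regret}_g\le1.1\,D\sqrt B\,c_g+O\big(\sqrt{KB}\log(2+RDB)\big).$$
Hence, for every $h$ with $4h\Lambda\le K$,
$$\sum_{g=1}^G\mathrm{Regret}_g\le1.1\Big(1+28\Lambda\sqrt{h/K}\Big)^2D\sqrt B\,V_h+O\big(G\sqrt{KB}\log(2+RDB)\big).\tag{2}$$

The analysis of MOOE bounds each interval by the regret of learning from scratch, which totals $O(GRD\sqrt B)$. Theorem 2 replaces $GR$ by $V_h$. The price is a mixing overhead of $\tilde O(\sqrt{KB})$ per interval in place of $\sqrt{B\ln K}$. The gain therefore arises for high-dimensional classes, where $RD\gg\sqrt K$.

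### 5.3 Generalization Error Bound

Suppose that interval $g$ is drawn i.i.d. from $\mathcal D_g$, independently of earlier intervals, and that risks $L_{\mathcal D_g}$ are finite. Let $p_g$ minimize the empirical risk over a fixed class $\mathcal W$. Let $\bar f_g$ be the average of the $B$ prediction functions used in the interval.

**Corollary 1.** Under the conditions of Theorem 2,
$$\frac1G\sum_{g=1}^G\Big(\mathbb E\,L_{\mathcal D_g}(\bar f_g)-\inf_{w\in\mathcal W}L_{\mathcal D_g}(w)\Big)\le1.1\Big(1+28\Lambda\sqrt{h/K}\Big)^2\frac{D\,\mathbb EV_h}{G\sqrt B}+\tilde O\big(\sqrt{K/B}\big).$$

Here $V_h$ is computed from the empirical minimizers, so it includes their estimation noise.

### 5.4 Lower Bounds

The span in Theorem 1 cannot be replaced by the convex hull.

**Theorem 3.** Let $h\ge2$ and $G\ge4hK$, and put
$$\Gamma=\frac{G}{64\,h^{3/2}(2K)^{(h+1)/(h-1)}}.$$

(a) For every randomized online rule of capacity $K$, some sequence with $V_h>0$ has
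$$\mathbb E\sum_g\operatorname{dist}(p_g,\operatorname{conv}P_{g-1})\ge\Gamma V_h.$$

(b) Suppose that a learner uses such a rule and predicts with a parameter in $\operatorname{conv}P_{g-1}+\operatorname{span}\{x_1,\dots,x_{t-1}\}$. For every $B$, some series satisfying Assumptions 1 and 2, with minimum-norm empirical minimizers as offline experts, has
$$\mathbb E\sum_g\mathrm{Regret}_g\ge\Gamma D\sqrt B\,V_h>0.$$

Part (b) covers the meta expert of MOOE combined with gradient descent on a centered ball, started at $0$ or at any mixture of the pool. For $K\ge4h\Lambda^2$ and large $B$, bound (2) on the same series is $O(D\sqrt B\,V_h)$. The separation thus holds for regret as well as for distance.

In paging, doubling the memory already gives a constant ratio. Here no constant factor does.

**Theorem 4.** Let $1\le J<h\le K$ be integers and let $G\ge80\cdot2^JK$. For every randomized online rule of capacity $K$, some sequence with $V_h>0$ has
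$$\mathbb E\sum_g\operatorname{dist}(p_g,\operatorname{span}P_{g-1})\ge\frac{h\sqrt J}{320K}\,V_h.$$

For $\log G\le h\le\sqrt G$, taking $J=\Theta(\log G)$ shows that a constant ratio needs $K=\Omega(h\sqrt{\log G})$.

## 6 Conclusion

A pool of $O(h\log^2G/\varepsilon^2)$ offline experts with signed weights matches a clairvoyant convex pool of $h$ experts within a factor $1+\varepsilon$. With convex weights, a pool polynomial in $G$ is needed. For $\log G\le h\le\sqrt G$, the smallest signed pool with a constant ratio has size $h(\log G)^{\Theta(1)}$. We have not determined the exponent, which lies between $1/2$ and $2$. We also leave open whether, for fixed $h$, a pool size independent of $G$ suffices.

## References

- Assos, A.; Brahmbhatt, A.; Hazan, E. 2026. Tracking a small set of experts in online convex optimization. arXiv:2610.20416.
- Balcan, M.-F.; Blum, A.; Vempala, S. 2015. Efficient representations for lifelong learning and autoencoding. *COLT*.
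- Bousquet, O.; Warmuth, M. 2002. Tracking a small set of experts by mixing past posteriors. *JMLR*.
- Cao, P.; Irani, S. 1997. Cost-aware WWW proxy caching algorithms. *USITS*.
- Cao, X.; Liu, W.; Vempala, S. 2022. Provable lifelong learning of representations. *AISTATS*.
- Cesa-Bianchi, N.; Lugosi, G. 2006. *Prediction, Learning, and Games*.
- Charikar, M.; Halperin, D.; Motwani, R. 1998. The dynamic servers problem. *SODA*.
- Cohen, M.; Musco, C.; Pachocki, J. 2016. Online row sampling. *APPROX*.
- Garetto, M.; Leonardi, E.; Neglia, G. 2020. Similarity caching: theory and algorithms. *INFOCOM*.
- Hazan, E.; Agarwal, A.; Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Herbster, M.; Pasteris, S.; Tse, L. 2020. Online multitask learning with long-term memory. *NeurIPS*.
- Jones, P. 1990. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*.
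- Luo, H.; Agarwal, A.; Cesa-Bianchi, N.; Langford, J. 2016. Efficient second order online learning by sketching. *NeurIPS*.
- OpenAI. 2026. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint.
- Sleator, D.; Tarjan, R. 1985. Amortized efficiency of list update and paging rules. *CACM*.
- Srinivas, V.; Blum, A. 2025. Competitive strategies to use "warm start" algorithms with predictions. *SODA*; arXiv:2405.03661.
- Woodruff, D.; Yasuda, T. 2022. High-dimensional geometric streaming in polynomial space. *FOCS*.
- Young, N. 1994. The $k$-server dual and loose competitiveness for paging. *Algorithmica*.
- Zhang, L.; Lu, S.; Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. *NeurIPS*.
- Zhao, Z.; Cao, L.; Wan, Y. 2025. Mixture of online and offline experts for non-stationary time series. *AAAI*; arXiv:2202.05996.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

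## Appendix: Proofs

The analysis draws on several known techniques. Telescoping log-volumes is standard in online row sampling (Cohen, Musco, and Pachocki 2016; Woodruff and Yasuda 2022). The cancellation in Lemma 2 is the one behind the Lindström–Gessel–Viennot lemma. The curve in Theorem 4 bends slightly at every scale, as in the examples for the traveling salesman theorem of Jones (1990).

We use that $\operatorname{Vol}(v_1,\dots,v_m)=\|v_1\wedge\dots\wedge v_m\|$ is the product, in any order, of the distances from each vector to the span of the preceding ones.

Induction on (1) gives $\|p_g\|\le\sum_{u\le g}\|z_u\|\le V$. If $V=0$, all experts vanish and there is nothing to prove. So assume $V>0$, and put $\rho=V/G^2$. The space $U_g(\theta)$ grows with $g$ and shrinks with $\theta$. We need three further facts.

**(F1)** For $\theta\ge\tau_g$, we have $\operatorname{dist}(p_g,U_g(\theta))\ge c_g$. Hence $c_g\le r_g\le\|p_g\|\le V$.

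This holds because $U_g(\theta)\subseteq\operatorname{span}P_{g-1}$.

**(F2)** For $i<g$ and $\theta>\tau_i$, we have $\operatorname{dist}(p_i,U_g(\theta))\le\theta-\tau_i$.

If $\theta<d_i$, the distance is zero. Otherwise $\theta-\tau_i>r_i$, and the maximality of $r_i$ gives $\operatorname{dist}(p_i,U_i(\theta))<\theta-\tau_i$.

**(F3)** $K\tau\le2\sum_gr_g$.

Whenever $\tau_{g+1}>\tau_g$, each of the $K$ experts $i\in P_g$ satisfies $[\tau_g,\tau_{g+1}]\subseteq[\tau_i,d_i]$, and the latter interval has length $2r_i$.

### Proof of Lemma 1

The claim is trivial for $\delta\ge1/2$, so let $\delta<1/2$. Let
$$\ell_i=\sum_{g<G:\ i\in A_g}(\tau_{g+1}-\tau_g)$$
be the clock time for which the clairvoyant holds expert $i$. Then $\sum_i\ell_i\le h\tau$. An evicted index never returns, so $i\in A_{g-1}$ implies $\tau_g-\tau_i\le\ell_i$.

Fix $\theta\in\mathbb R$, abbreviate $U_g=U_g(\theta)$, and define
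$$T(\theta)=\{g:\tau_g<\theta<\tau_g+\delta c_g\},\qquad Q(\theta)=\{i:\tau_i<\theta\le\tau_i+2\ell_i\}.$$

*Experts outside $Q(\theta)$ are nearly in the span.* Let $g\in T(\theta)$ and $i\in A_{g-1}\setminus Q(\theta)$. Since $\tau_i\le\tau_g<\theta$, we have $\theta-\tau_i>2\ell_i\ge2(\tau_g-\tau_i)$. This rearranges to $\theta-\tau_i<2(\theta-\tau_g)<2\delta c_g$. By (F2),
$$\operatorname{dist}(p_i,U_g)\le2\delta c_g.\tag{3}$$

*Experts inside $Q(\theta)$ lose volume.* Enlarge $\mathcal H$ by orthonormal vectors $b_i\perp\mathcal H$ for $i\in Q(\theta)$. Put $\tilde p_i=p_i+\rho b_i$, and let $Y$ be the span of the $\tilde p_i$. By (1) and (3), every $g\in T(\theta)$ satisfies
$$\operatorname{dist}(p_g,U_g+Y)\le a_g:=\|z_g\|+2\delta c_g+\rho.$$

For $1\le g\le G+1$, let $\Delta_g$ be the volume of the projections of the $\tilde p_i$ onto $U_g^\perp$. It is nonincreasing in $g$. The Gram matrix of these projections dominates $\rho^2I$. Together with Hadamard's inequality, this gives
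$$\rho^{|Q(\theta)|}\le\Delta_g\le(V+\rho)^{|Q(\theta)|}.$$

For $g\in T(\theta)$, (F1) gives $d_g>\theta$, so $U_{g+1}=U_g+\mathbb Rp_g$. Compute the joint volume of $p_g$ and the $\tilde p_i$, projected onto $U_g^\perp$, once with $p_g$ last and once with $p_g$ first:
$$\Delta_g\cdot\operatorname{dist}(p_g,U_g+Y)=\operatorname{dist}(p_g,U_g)\cdot\Delta_{g+1}.$$
By (F1), $\ln(\Delta_g/\Delta_{g+1})\ge\ln(c_g/a_g)\ge1-a_g/c_g$. Telescoping gives
$$\sum_{g\in T(\theta)}\Big(1-\frac{a_g}{c_g}\Big)\le|Q(\theta)|\ln(1+G^2)\le|Q(\theta)|\,\Lambda.$$

*Integration over $\theta$.* The index $g$ lies in $T(\theta)$ for a set of $\theta$ of measure $\delta c_g$, and $\int|Q(\theta)|\,d\theta\le2h\tau$. Therefore
$$\delta\sum_g(c_g-a_g)\le2h\Lambda\tau,$$
where the terms with $c_g=0$ may be included because they are negative. Substituting $\sum_ga_g=V+2\delta C+V/G$ completes the proof. ∎

### Proof of Lemma 2

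Keep the $z_g$ fixed, and regard (1) as a recursion that defines the points from the weights. Vary one row $\lambda_u=(\lambda_{ui})_{i\in A_{u-1}}$ while fixing the others.

The point $p_u$ then moves by a vector $v$ that is affine in $\lambda_u$. Every point $p_g$ moves by $\beta_gv$, where $\beta_g=0$ for $g<u$, $\beta_u=1$, and $\beta_g=\sum_i\lambda_{gi}\beta_i$ for $g>u$. These scalars do not depend on $\lambda_u$.

Since $v\wedge v=0$, the product $\bigwedge_{g\in S}(p_g+\beta_gv)$ is affine in $v$. Its norm is therefore convex in $\lambda_u$, and is maximized at a vertex of the simplex $\{\lambda_u\ge0,\ \sum_i\lambda_{ui}\le1\}$. A vertex is either a coordinate vector, which selects a parent in $A_{u-1}$, or zero, which selects the parent $0$. Replacing the rows by maximizing vertices one at a time never decreases the volume. ∎

### Proof of Lemma 3

Fix $\theta$, and let
$$S=S(\theta)=\{g:\ r_g\ge\rho,\ \ \tau_g+r_g\le\theta<\tau_g+2r_g\},\qquad m=|S|.$$

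*The volume is large.* For $g\in S$, the experts with earlier indices in $S$ lie in $U_g(\theta)\subseteq U_g(\tau_g+r_g)$. The point $p_g$ is at distance at least $r_g$ from the latter space. Hence $\operatorname{Vol}(p_g:g\in S)\ge\prod_{g\in S}r_g$.

Take $\pi$ and $q$ from Lemma 2. Let $s_1,\dots,s_m$ be the edge lengths of a Euclidean minimum spanning tree of the points $q_g$, $g\in S\cup\{0\}$. Root this tree at $q_0=0$. Its edge vectors are a unitriangular transform of $(q_g)_{g\in S}$, so Hadamard's inequality gives
$$\prod_{j=1}^ms_j\ge\operatorname{Vol}(q_g:g\in S)\ge\prod_{g\in S}r_g.\tag{4}$$

*Few edges are long.* Let $N(x)=|\{j:s_j>x\}|$. By Kruskal's algorithm, $N(x)+1$ is the number of components of the graph on $S\cup\{0\}$ that joins points at distance at most $x$. Since $\|q_g\|\le V$, all $s_j$ are at most $V$. Define
$$I=\{u\in[G]:\theta-2ex<\tau_u\le\theta\},\qquad W(\theta,x)=\sum_{u\in I}\|z_u\|,\qquad\chi(\theta,x)=\mathbf 1\{0\le\theta-2ex<\tau\}.$$
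We claim that
$$N(x)\le|\{g\in S:r_g>ex\}|+h\chi(\theta,x)+2W(\theta,x)/x.\tag{5}$$

The set $I$ consists of consecutive indices, and it contains every $g\in S$ with $r_g\le ex$. Consider the forest formed by the vertex $0$ and the edges $\{u,\pi(u)\}$ for $u\in I$. Its total length is $W(\theta,x)$.

If $I$ is nonempty, let $u_0=\min I$. Every root of the forest lies in $A_{u_0-1}\cup\{0\}$, because an index below $u_0$ that is held later is also held in $A_{u_0-1}$. A nonzero root requires $u_0>1$. In that case $0=\tau_1\le\theta-2ex<\tau_{u_0}\le\tau$, so $\chi=1$. In all cases, the forest has at most $1+h\chi$ trees.

Walk around each tree, traversing every edge twice, and list the elements of $S\cup\{0\}$ in order of first visit. Over all trees, at most $2W/x$ consecutive pairs are more than $x$ apart. These elements thus lie in at most $1+h\chi+2W/x$ components. Every remaining element of $S$ has $r_g>ex$ and adds at most one component. This proves (5).

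*Integration over $x$ and $\theta$.* Integrate (5) against $dx/x$ on $[\rho/e,V]$, a measure of total mass $\Lambda$. By (4), the left side is at least
$$\sum_j\ln(es_j/\rho)\ge m+\sum_{g\in S}\ln(r_g/\rho).$$
Since $\rho\le r_g\le V$, the first term on the right of (5) integrates to exactly $\sum_{g\in S}\ln(r_g/\rho)$. Cancelling it gives
$$|S(\theta)|\le\int_{\rho/e}^V\Big(h\chi(\theta,x)+\frac{2W(\theta,x)}x\Big)\frac{dx}x.$$
This inequality no longer involves $\pi$, so we may integrate it over $\theta$. We have $\int\chi\,d\theta=\tau$ and $\int W\,d\theta=2exV$, and hence
$$\sum_{g:\,r_g\ge\rho}r_g\le\Lambda(h\tau+4eV).$$
The remaining $r_g$ sum to at most $G\rho\le\Lambda V$, and $4e+1<12$. This proves the first claim.

By (F3), $K\tau\le2h\Lambda\tau+24\Lambda V$, which gives the second claim. ∎

### Proof of Theorem 1

If $G\le K$, nothing is evicted and $C\le V$. Assume $G>K$ and $C>0$, and put $\kappa=h\Lambda^2/K$. Lemmas 1 and 3 give
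$$C\le(1+1/G)V+2\delta C+96\kappa V/\delta.$$
Choose $\delta=\sqrt{48\kappa V/C}$ and write $y=\sqrt{C/V}$. Then $y^2\le1+1/G+4\sqrt{48\kappa}\,y$, so
$$y\le\sqrt{1+1/G}+4\sqrt{48\kappa}\le1+\frac1{2K}+27.72\sqrt\kappa.$$
Since $K\ge4$ and $\kappa\ge1/K$, we have $1/(2K)\le\sqrt\kappa/4$. Thus $y\le1+28\sqrt\kappa$. ∎

### Proof of Theorem 2

Fix an interval $g$ and a value $\alpha$, and put $u=p_g$. We may work in the finite-dimensional span of $u$, the pool and the inputs. By Assumption 2, $u$ lies in every set onto which the online expert projects. Also $|\langle\nabla_t,w_t-u\rangle|\le2$. Expanding the update therefore gives
$$\|w'_{t+1}-u\|_{M_t}^2\le\|w'_t-u\|_{M_{t-1}}^2+4\eta-2\langle\nabla_t,w_t-u\rangle+\nabla_t^\top M_t^{-1}\nabla_t.$$
By convexity and telescoping, twice the regret of this expert is at most
$$\|u\|_{M_0}^2+4\eta B+\sum_t\nabla_t^\top M_t^{-1}\nabla_t.$$
Splitting $u$ along $\Pi$ gives $\|u\|^2_{M_0}\le1+D\sqrt B\,c_g^2/\alpha$.

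Let $F$ be the matrix with columns $\nabla_t$. We have
$$\eta\nabla_t^\top M_t^{-1}\nabla_t=1-\frac{\det M_{t-1}}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}}.$$
For positive semidefinite $X$ and $X'$, we also have $\ln\det(I+X+X')\le\ln\det(I+X)+\operatorname{tr}X'$. Since $\Pi$ has rank at most $K$,
$$\eta\sum_t\nabla_t^\top M_t^{-1}\nabla_t\le\ln\det\big(I+\eta F^\top M_0^{-1}F\big)\le K\ln\Big(1+\frac{\eta R^2D^2B}K\Big)+\eta\alpha D\sqrt B.$$
The regret of this expert is therefore at most
$$\frac{D\sqrt B}2\Big(\frac{c_g^2}\alpha+\alpha\Big)+O\big(\sqrt{KB}\log(2+RDB)\big).$$

Recall that $c_g\le R$. If $c_g\ge1/D$, some $\alpha$ in the grid is within a factor $\sqrt2$ of $c_g$, and the first term is at most $1.1D\sqrt B\,c_g$. Otherwise $\alpha=1/D$ makes it at most $\sqrt B$.

In each round, the losses of the online experts lie in an interval of length $2$. The meta expert therefore adds at most $\sqrt{2B\ln n}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Summing over $g$ and applying Theorem 1 gives (2). ∎

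### Proof of Corollary 1

The prediction function of round $t$ depends only on earlier samples, so its expected loss equals its expected risk. By convexity, $B\,\mathbb EL_{\mathcal D_g}(\bar f_g)$ is at most the learner's expected loss on the interval. For every $w\in\mathcal W$, the expected loss of the empirical minimizer on the interval is at most $B\,L_{\mathcal D_g}(w)$. The expected excess risk is thus at most $\mathbb E\,\mathrm{Regret}_g/B$. Now apply (2). ∎

### Proof of Theorem 3

**(a)** Let $\gamma=\frac12(2K)^{-1/(h-1)}$. Take a maximal set of nonnegative unit vectors in $\mathbb R^h$ with pairwise distances at least $\gamma$. After the last coordinate is deleted, the $\gamma$-balls around them cover the nonnegative orthant of the unit ball of $\mathbb R^{h-1}$. Comparing volumes shows that the set has at least $(2\gamma)^{-(h-1)}=2K$ elements. Keep $2K$ of them.

Let the first $N=2hK$ experts be orthonormal vectors $b_1,\dots,b_N$. Choose a uniformly random $h$-subset $A\subseteq[N]$. Place the $2K$ unit vectors on the coordinates in $A$, and call the results $\phi_1,\dots,\phi_{2K}$. Each later expert is $\phi_i/\sqrt h$ for an independent uniform index $i$. Its coordinates are nonnegative and sum to at most one, so it lies in $\operatorname{conv}A$. Hence $0<V_h\le N$.

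The pool $P_N$ is independent of $A$, so it is disjoint from $A$ with probability at least $1-hK/N=1/2$. On this event, each later expert $\phi_i/\sqrt h$ has no copy in the pool with conditional probability at least $1/2$. When this happens, every $w\in\operatorname{conv}P_{g-1}$ satisfies
$$\langle\phi_i,w\rangle\le(1-\gamma^2/2)/\sqrt h,\tag{6}$$
so the cost is at least $\gamma^2/(2\sqrt h)$. There are at least $G/2$ later experts. The expected total cost is therefore at least $G\gamma^2/(16\sqrt h)=\Gamma N$, and some fixed sequence attains this bound.

**(b)** Multiply all these experts by $\sqrt B$, and take $D=1$, $R=\sqrt B$ and the absolute loss. In interval $g$, let $\phi=p_g/\|p_g\|$. Adjoin to $\phi$ another $B-1$ directions orthogonal to all the $b_i$. Let $x_1,\dots,x_B$ be an orthonormal basis of the resulting space with $\sum_tx_t=\sqrt B\,\phi$. The projection of each $x_t$ onto the span of the $b_i$ is then $\phi/\sqrt B$.

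Set $y_t=\langle p_g,x_t\rangle\in\{1,1/\sqrt h\}$. The expert $p_g$ has zero loss and lies in the span of the inputs, so it is the minimum-norm empirical minimizer.

Earlier inputs of the interval are orthogonal to $x_t$ and do not affect the prediction. On the event described in (a), inequality (6) shows that each of the $B$ rounds loses at least $\gamma^2/(2\sqrt h)$. The expected regret is thus at least $\Gamma NB$, while $D\sqrt B\,V_h\le NB$. ∎

### Proof of Theorem 4

*Construction.* Let $m=\lfloor(h-1)/J\rfloor$, so that $h/2\le mJ<h$. Choose a multiple $n$ of $4$ in $[36K/J,\,40K/J]$, and let $N=n2^J$. For each scale $j\in[J]$, divide $(0,N]$ into *cells* of length $2^j$, and group them into *blocks* of $n$ consecutive cells. Assign orthonormal vectors $b_I$ to the cells $I$ of all scales, and define
$$v(t)=\sum_I\operatorname{dist}(t,\mathbb R\setminus I)\,b_I.$$
Then $v(0)=0$, and $\|v(t)-v(t-1)\|=\sqrt J$ for $t\in[N]$. We call $t$ the *position* of the expert $v(t)$.

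Present $v(1),\dots,v(N)$ in order. After $v(t)$, process the blocks that end at $t$ in increasing order of scale. For each, present $m$ *replays*. A replay is the value of $v$ at the midpoint of an independent uniform cell from the first half of the block. There are at most $2N\le G$ experts in all, and we pad the sequence with zeros.

The clairvoyant keeps the latest point of the walk and, at each scale, the at most $m$ points that the current block will replay. This takes at most $1+mJ\le h$ slots, so $0<V_h\le N\sqrt J$.

*The pool cannot serve all scales.* For a block $\beta$ of scale $j=j(\beta)$, let $k_\beta$ be the number of stored experts with position in its first half just before its replays.

No expert with such a position is presented between the start of the last quarter of $\beta$ and these replays. Indeed, smaller blocks ending in that period lie in the second half of $\beta$, and larger blocks are processed later. So all $k_\beta$ experts were in the pool right after $v(t)$, for each of the $n2^j/4$ values of $t$ in the last quarter.

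At those moments, $t$ exceeds their positions by amounts in $(n2^j/4,\,n2^j)$. A given amount lies in this range for at most two values of $j$. Counting pairs of a time $t$ and a stored expert gives
$$\sum_\beta2^{j(\beta)}k_\beta\le8KN/n,\qquad\text{while}\qquad\sum_\beta2^{j(\beta)}=JN/n.$$

*Cost of the replays.* If no stored expert has its position in the interior of the replayed cell $I$, then $b_I$ is orthogonal to the pool and the replay costs at least $2^{j-1}$. During the replays of $\beta$, at most $k_\beta+m$ of the $n/2$ candidate cells contain a stored position in their interior. The expected total cost is therefore at least
$$\mathbb E\sum_\beta m\,2^{j(\beta)-1}\Big(1-\frac{2(k_\beta+m)}n\Big)\ge\frac{mN}{2n}\Big(J-\frac{16K+2mJ}n\Big)\ge\frac{mJN}{4n}.$$
The last step uses $mJ\le K$ and $n\ge36K/J$. Since $mJ\ge h/2$ and $n\le40K/J$, this is at least $\frac{h\sqrt J}{320K}\cdot N\sqrt J$. Some fixed sequence attains this bound. ∎
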